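# Pole Reflection Can Make Additive Continuous-time Identification Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined instrumental variable estimator for additive continuous-time models is known to be generically consistent, provided that its iterations converge. This paper examines that proviso for strictly proper submodels whose numerator coefficients are all free. On any data record, an additive step turns out to be an unfactored SRIVC step followed by one Newton step for polynomial factorization. The customary reflection of unstable poles can make this Newton iteration diverge. In open loop, for every such structure with at least two submodels and almost every output record, there is an open set of initial models from which two time constants grow doubly exponentially. For sums of $K$ first-order lags, failure is typical. With noise-free data, and initial time constants drawn independently from a bounded density on a fixed compact interval containing the true ones, the probability of convergence is $O(e^{-cK/\log^2K})$. Finally, if two submodels have order at least two, then for fast sampling and long open-loop records an open set of systems has attracting cycles of stable models.

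## 1 Introduction

An additive model describes a linear system as a sum of low-order transfer functions, each of which can be tied to a physical mode. González, Classens, Rojas, Welsh and Oomen [1] introduced an instrumental variable iteration that updates all the summands simultaneously, and a frequency-domain variant has since been applied to a wafer stage [2]. With one summand, the iteration is the Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC, [3]).

The consistency theorem in [1] assumes that the iterates are stable and that they converge. For the first assumption, [1] points to the usual practice of reflecting unstable poles into the left half-plane. The second is plausible by analogy with unfactored models. There, apart from interpolation errors, the large-sample iteration reaches the true system in one step whenever its normal matrix is nonsingular [4,5]. This raises a natural question: *does the iteration keep its insensitivity to the initial model when the model is split into a sum?*

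We show that it does not. Splitting the model inserts one step of Newton's method for polynomial factorization [6,7] into each iteration. For linear factors this is the Weierstrass, or Durand–Kerner, root finder.

The closest earlier result is due to Reinke, Schleicher and Stoll [8], who used computer algebra to find attracting cycles of the complex Weierstrass method. They also found curves of orbits that escape to infinity. Further escaping orbits appear in [9], and the Ehrlich–Aberth method is treated in [10]. These results do not settle the identification problem. The cycles in [8] are obtained by approximating nonreal roots with linear factors, so they do not come from a real model structure that contains the system. Pole reflection is also absent from these root finders. As we will see, it produces open sets of escaping orbits, which can carry nearly all of the probability.

Throughout, a submodel of order $n_i$ has $n_i$ free numerator coefficients. The contributions are as follows.

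- **C1** We prove an exact finite-sample decomposition of the additive step into an SRIVC step and a Newton factorization step, in open and closed loop (Theorem 1).
- **C2** In open loop, we show that the iteration with reflection diverges from an open set of initial models. This holds for all $K\ge2$, all submodel orders, every sampling period and almost every output record, under a minimal condition on the input (Theorem 2).
- **C3** For $K$ first-order lags and noise-free data, we show that independent random initialization on a fixed interval succeeds with probability $O(e^{-cK/\log^2K})$ (Theorem 3). In the absence of interpolation errors, the exponent is optimal up to logarithmic factors.
- **C4** When two submodels have order at least two, we construct attracting cycles on which no reflection takes place. They persist under fast sampling and output noise in long open-loop records (Theorem 4).

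Section 2 defines the iteration and Section 3 decomposes it. Section 4 treats divergence, Section 5 treats cycles, and Section 6 concludes. The Appendix contains a technical lemma.

## 2 System and Model Setup

Consider the single-input single-output model
$$
G(p)=\sum_{i=1}^K G_i(p),\qquad G_i=\frac{B_i}{A_i},\qquad A_i(0)=1,\quad \deg B_i<\deg A_i=n_i, \tag{1}
$$
where $p$ is the derivative operator. Put $n=\sum_i n_i$ and $A=\prod_iA_i$. The system $G^*=B^*/A^*$ is stable and of the form (1), with $A^*$ and $B^*$ coprime. The input and output samples, taken with period $h>0$, form vectors $u,y\in\mathbb R^N$. A model is *admissible* if the $A_i$ have degree $n_i$, are pairwise coprime, and have all their zeros in $\{\operatorname{Re}\lambda<0,\ |\operatorname{Im}\lambda|<\pi/h\}$.

As in [1], sampled signals are interpolated by a zero-order hold before filtering. For a proper $H(p)$, we write $[H]$ for its zero-order-hold equivalent. This is a rational function of the forward shift $q$, which acts on $\mathbb R^N$ with zero initial conditions. For a polynomial $D$ with zeros $\lambda$, put $D_{\rm d}(q)=\prod_\lambda(q-e^{\lambda h})$. We use the following standard consequence of the preservation of controllability and observability under sampling [11].

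**Sampling property.** If the zeros of $D$ satisfy $|\operatorname{Im}\lambda|<\pi/h$, then $H\mapsto[H]$ is a linear bijection from the proper functions with denominator $D$ onto those with denominator $D_{\rm d}$. It preserves the value at infinity and the McMillan degree. If $D(0)\neq0$, then $[H](1)=H(0)$.

Let $\varepsilon=y-[G]u$ and $\tilde y_i=y-\sum_{l\ne i}[G_l]u$. In [1], the regressor $\varphi$ has the entries $-[p^k/A_i]\tilde y_i$ and $[p^{k-1}/A_i]u$, with $1\le k\le n_i$. The instrument $\hat\varphi$ has the entries $-[p^kB_i/A_i^2]\zeta$ and $[p^{k-1}/A_i]\zeta$. Here $\zeta=u$ in open loop, and $\zeta$ is the reference filtered by the model's input sensitivity function in closed loop.

The method solves $K$ regressions and keeps the $i$th parameter block of the $i$th solution. Each regression has residual $\varepsilon$ at the current value of its own block, with the other blocks set to zero. The resulting update of the parameter vector is therefore
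$$
\beta^+=\beta+\Big(\sum_{k=1}^N\hat\varphi(t_k)\varphi^\top(t_k)\Big)^{-1}\sum_{k=1}^N\hat\varphi(t_k)\varepsilon(t_k). \tag{2}
$$
If each pair $A_i,B_i$ is coprime, the instrument filters form a basis of $\{Q/A^2:\deg Q<2n\}$. Hence (2) says that the increments $\delta A_i,\delta B_i$, with $\delta A_i(0)=0$, solve the $2n$ linear equations
$$
\varepsilon+\sum_{i=1}^K\Big(\Big[\frac{\delta A_i}{A_i}\Big]\tilde y_i-\Big[\frac{\delta B_i}{A_i}\Big]u\Big)\ \perp\ \mathcal Z(A):=\Big\{\Big[\frac{Q}{A^2}\Big]\zeta:\deg Q<2n\Big\}. \tag{3}
$$
We take (3) as the definition of the *additive step*. This only removes the singularities that pole-zero cancellations cause in (2).

The *additive iteration* alternates this step with *reflection*, which replaces each right-half-plane zero $\lambda$ of a denominator by $-\bar\lambda$ and keeps $A_i(0)=1$. The treatment of the numerators during reflection plays no role below. The iteration *breaks down* if (3) is singular or the next model is inadmissible.

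**Remark 1.** The structure (1) includes sums of first-order lags and sums of second-order modes with one zero each. It excludes submodels with a constrained relative degree of two or more, such as the modes without zeros in the examples of [1]. No claim is made about those structures.

## 3 The Additive Iteration as a Factorization Method

The SRIVC step from the unfactored model $G$, with the same signal $\zeta$, determines $\tilde A$ and $\tilde B$ by
$$
[\tilde A/A]y-[\tilde B/A]u\perp\mathcal Z(A),\qquad \tilde A(0)=1,\quad \deg\tilde A\le n,\quad\deg\tilde B<n. \tag{4}
$$
We compare (3) and (4) through their discrete-time equivalents, a device used for unfactored models in [12].

**Theorem 1.** *For any data and any admissible model, (3) is nonsingular if and only if (4) is. In that case,*
$$
\frac{\tilde A}{A}=1+\sum_{i=1}^K\frac{\delta A_i}{A_i}. \tag{5}
$$

*Proof.* Since the $A_i$ are pairwise coprime, the partial fraction expansion of $(\tilde A-A)/(pA)$ shows that (5) is an affine bijection between the increments $(\delta A_i)$ and the polynomials $\tilde A$ allowed in (4). With this substitution, the vector in (3) equals $[\tilde A/A]y-Hu$, where
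$$
H=\sum_i\Big[\frac{B_i+\delta B_i}{A_i}\Big]+\sum_{i\ne l}\Big[\frac{\delta A_i}{A_i}\Big][G_l].
$$
Each product is strictly proper with denominator $A_{i,\rm d}A_{l,\rm d}$, which divides $A_{\rm d}$. By the sampling property, $H=[\tilde B/A]$ for a unique $\tilde B$ of degree less than $n$. For fixed $(\delta A_i)$, the map $(\delta B_i)\mapsto\tilde B$ is bijective, again by partial fractions. Thus (3) and (4) differ by an invertible affine change of unknowns. $\square$

In open loop, the denominators therefore evolve independently of the numerators. To describe their evolution, define the monic polynomials
$$
F_i(z)=z^{n_i}A_i(-1/z),\qquad F=\prod_iF_i,\qquad P(z)=z^n\tilde A(-1/z).
$$
The zeros of $F_i$ are the *time constants* $\tau=-1/\lambda$ of the $i$th submodel. Stability means $\operatorname{Re}\tau>0$, and reflection is $\tau\mapsto-\bar\tau$. A superscript $+$ will denote the update before reflection. Equation (5) becomes
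$$
\frac PF=1+\sum_{i=1}^K\frac{F_i^+-F_i}{F_i}. \tag{6}
$$
This is Newton's step for the equation $F_1\cdots F_K=P$, and we denote it by $\mathcal N_P$. Writing $\operatorname{tr}$ for the sum of the zeros, the coefficient of $1/z$ in (6) gives
$$
\sum_i\operatorname{tr}F_i^+=\operatorname{tr}P. \tag{7}
$$
For two quadratic factors $F_{1,2}=U\pm V$, with $U$ monic quadratic and $\deg V\le1$, equation (6) reads
$$
2UU^+-U^2-2VV^++V^2=P. \tag{8}
$$

**Corollary 1.** *Let $y=[G^*]u$, and suppose that (3) is nonsingular.*

1. *The polynomial $\tilde A$ is determined by*
$$
[\tilde A/A]=\frac{A_{\rm d}(1)}{A^*_{\rm d}(1)}\,\frac{A^*_{\rm d}}{A_{\rm d}}. \tag{9}
$$
2. *The solution of (9) is analytic in $(h,A,A^*)$ near $h=0$, and equals $A^*$ at $h=0$.*
3. *Suppose that $A_i=1+\tau_ip$ and $A_i^*=1+\tau_i^*p$ for all $i$. Put $w(\tau)=h/(1-e^{-h/\tau})$, $w_i=w(\tau_i)$ and $\rho_i=w(\tau_i^*)$. Then*
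$$
\tau_i^+=\tau_i\Big(1-\frac{W_i}{w_i}\Big),\qquad W_i=\frac{\prod_l(w_i-\rho_l)}{\prod_{l\ne i}(w_i-w_l)}. \tag{10}
$$

*Proof.* By the sampling property, (9) defines a polynomial with $\tilde A(0)=1$. The product $[\tilde A/A][G^*]$ is strictly proper with denominator $A_{\rm d}$, so it equals some $[\tilde B/A]$. The vector in (4) then vanishes, which proves Statement 1.

For Statement 2, put $q=1+h\omega$. The equivalent of $d+\mathbf c(pI-\mathbf F)^{-1}\mathbf g$ is $d+\mathbf c(\omega I-\mathbf F\Psi)^{-1}\Psi\mathbf g$, where $\Psi=\int_0^1e^{\mathbf Fhs}ds$. With companion realizations, (9) is thus a linear system for $\tilde A$ with analytic coefficients. At $h=0$ it is the nonsingular system $\tilde A/A=A^*/A$.

For Statement 3, put $q=1-h/z$. Then
$$
\Big[\frac{\tau_ip}{1+\tau_ip}\Big]=\frac{q-1}{q-e^{-h/\tau_i}}=-\frac{w_i}{z-w_i},
$$
and the right side of (9) becomes
$$
\prod_{i}\frac{z-\rho_i}{z-w_i}=1+\sum_i\frac{W_i}{z-w_i}. \tag{11}
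$$
Apply $[\,\cdot\,]$ to (5) and compare residues. $\square$

By the *case $h=0$* we mean the limiting iteration without noise or interpolation errors, in which $\tilde A=A^*$ and $w(\tau)=\tau$. In this case SRIVC finds $A^*$ in one step.

**Example 1.** Let $h=0$, and consider two lags with true time constants $(1,2)$. Start from $(5,4)$. Equation (10) gives $(-7,10)$. Without reflection, the sum of the time constants stays equal to $3$ and their difference follows $d\mapsto(d+1/d)/2$, so the iteration converges. With reflection, the iterates are
$$
(5,4)\to(7,10)\to(17,14)\to(63,66)\to\cdots,
$$
and from $(7,10)$ onward the smaller entry follows $x\mapsto(x^2-7)/3$.

The cause is visible in (7). Newton's step fixes the *sum* of two large time constants of opposite signs. Reflection turns this sum into their *difference*, and the next step divides by that difference.

## 4 Divergence under Pole Reflection

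### 4.1 Arbitrary orders and finite noisy records

The mechanism of Example 1 is present in every structure (1) with $K\geq2$. Consider models of the form
$$
F_1=(z-x_1)C_1,\qquad F_2=(z-x_2)C_2,\qquad F_i=C_i\quad(i\ge3), \tag{12}
$$
with $x_1,x_2>0$ and real monic $C_i$. We write $C=(C_1,\dots,C_K)$ and fix any norm on its coefficients. A superscript $j$ denotes the iteration number.

**Theorem 2.** *Consider the open-loop setting with $K\ge2$ and $h>0$, and assume that $u(t_k)\ne0$ for some $k\le N-2n$. Fix pairwise coprime real monic polynomials $\bar C_i$ of the degrees in (12), whose zeros satisfy $\operatorname{Re}\tau>0$ and $|\operatorname{Im}(1/\tau)|<\pi/h$.*

*For every $y$ outside a proper algebraic subset of $\mathbb R^N$ and every $r>0$, there is a nonempty open set of admissible initial models from which the additive iteration never breaks down, keeps the form (12), and satisfies*
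$$
x_1^j,\ x_2^j\ge2^{2^j},\qquad \|C^j-\bar C\|<r\qquad(j\ge0).
$$

Thus two poles run into the origin, while the others stay near prescribed locations unrelated to the system. The condition on $y$ holds with probability one if the noise vector has a density.

*Proof.* Equations (4) are unchanged if the prefilter polynomial $A$ is replaced by its monic multiple $D$. As $(1/x_1,1/x_2,C)\to(0,0,\bar C)$, this multiple tends to
$$
D_0(p)=p^2\prod_\tau(p+1/\tau),
$$
where $\tau$ runs over the zeros of all the $\bar C_i$. In monomial bases, the coefficients of (4) are affine in $y$ and continuous in $D$, including at $D_0$. Also, $\operatorname{tr}P$ is the coefficient $\tilde a_1$ of $p$ in $\tilde A$.

Suppose that at $D=D_0$ the system (4) is nonsingular and $\tilde a_1\ne\sum_i\operatorname{tr}\bar C_i$. Then Theorem 1 and Lemma 2 in the Appendix give the conclusion, after decreasing $r$ so that all the models involved are admissible. The initial models in that lemma form an open set, because $x_1$ and $x_2$ are simple zeros of $F_1$ and $F_2$.

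By Cramer's rule, the two conditions say that two polynomials in $y$ do not vanish. It therefore suffices to find one $y$ that satisfies both.

Choose $B_0$ with $[B_0/D_0]=1/D_{0,\rm d}$. For monic $E$ of degree $n$, put $y_E=[E/D_0]^{-1}[B_0/D_0]u$. For polynomials $a,b$ with $\deg a\le n$ and $\deg b<n$, let $T_E(a,b)$ be the orthogonal projection of
$$
[a/D_0]y_E-[b/D_0]u
$$
onto $\mathcal Z(D_0)=\{(Q/D_{0,\rm d}^2)u:\deg Q<2n\}$. This space has dimension $2n$, since $q^{-1}u,\dots,q^{-2n}u$ are linearly independent.

For $E=D_0$, the displayed vectors are $\big((Q_1-Q_2D_{0,\rm d})/D_{0,\rm d}^2\big)u$, with arbitrary $\deg Q_1\le n$ and $\deg Q_2<n$. They fill $\mathcal Z(D_0)$. Hence $T_E$ has rank $2n$ for $E$ near $D_0$, and its kernel is the line spanned by $(E,B_0)$.

Take $E=D_0+\epsilon(1+\alpha p)$ with $\epsilon\ne0$ small. Then $T_E$ is injective on $\{a(0)=0\}$. So (4) is nonsingular for $y=y_E$, and its solution has $\tilde A=E/\epsilon$. This gives $\tilde a_1=\alpha$, which is arbitrary. $\square$

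The divergent region can be entered from initial models with no large time constants. In particular, it can be entered when two resonant submodels are initialized close to each other.

**Corollary 2.** *Let $h=0$, $K=2$ and $n_1=n_2=2$. For every system and almost every $(U,V)$ such that $U$ has its zeros in the open right half-plane, the following holds for all sufficiently small $\epsilon>0$. Starting from $F_{1,2}=U\pm\epsilon V$, two time constants grow at least doubly exponentially.*

*Proof.* We may assume that $U$ is coprime to $P$ and to $V$. By (8), the first update is $\hat U\pm(\hat V/\epsilon+\epsilon V/2)$, where
$$
2U\hat U-2V\hat V=P+U^2.
$$
For fixed $U$, the map $V\mapsto\hat V\equiv-P/(2V)\pmod U$ is a rational involution. For almost every $V$ we therefore have $\hat V=c(z-\sigma)$, with
$$
c\sigma\ne0,\qquad 2|\sigma|\ne\operatorname{tr}P,\qquad P(\sigma)+U(\sigma)^2\ne0.
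$$
The last condition gives $\hat U(\sigma)\ne0$.

The updated factors have the real zeros $\sigma\mp\epsilon\hat U(\sigma)/c+O(\epsilon^2)$ and $\mp c/\epsilon+O(1)$. By (7), the sum of the two large zeros tends to $\operatorname{tr}P-2\sigma$, which is nonzero because $\operatorname{tr}P>0$ and $2|\sigma|\ne\operatorname{tr}P$. After reflection, the model has the form (12). The numbers $x_1,x_2$ are of order $1/\epsilon$, their difference is bounded and nonzero, and the resultant of $C_1,C_2$ is of order $\epsilon$. Lemma 2 applies with $\bar C_1=\bar C_2=z-|\sigma|$. $\square$

### 4.2 Sums of first-order lags

We now show that failure can be the typical outcome. In this subsection, $K\ge2$, all $n_i=1$, $h\ge0$, and the data are noise-free. By Corollary 1, the iteration follows (10) until it breaks down. This is true for any input and any record length, in open or closed loop.

Put $S=\sum_i\rho_i$. Since $\max(\tau,h)\le w(\tau)\le\tau+h$, we have $2h\le S\le\sum_i\tau_i^*+Kh$. The first step is an escape criterion that imposes no condition on the smaller time constants.

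**Lemma 1.** *If some iterate has two time constants of size at least $2000K^3S$, then either the iteration breaks down, or its two largest time constants tend to infinity at least geometrically.*

*Proof.* Assume that there is no breakdown. Order the current values as $m=w_1>s=w_2>w_3>\cdots$, and suppose that $s\ge4KS$. Put $\eta_i=w_i-W_i$ and $w_i'=w(|\tau_i^+|)$. Let $s'$ be the second largest of the $w_i'$. By (10),
$$
(1-h/w_i)|\eta_i|\le w_i'\le|\eta_i|+h. \tag{13}
$$
We repeatedly use $1-S/x\le\prod_l(1-\rho_l/x)\le1$ for $x\ge S$.

*Lower bounds.* We have $W_1\ge m(m-S)/(m-s)$ and $-W_2\ge s(s-S)/(m-s)$. Hence both $-\eta_1$ and $\eta_2$ are at least $m(s-S)/(m-s)$, and (13) gives
$$
s'\ge\min(w_1',w_2')\ge(s-2S)(1+s/m). \tag{14}
$$
In particular, $s'\ge s/2$. If $K\ge3$, then
$$
W_1\ge\frac{m(1-S/m)}{(1-s/m)(1-w_3/m)}\ge m+s+w_3-S,
$$
so that
$$
w_1'\ge s+w_3-2S. \tag{15}
$$

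*Upper bounds.* Put $\Lambda=130K^3$, and call the iterate *unbalanced* if $m>\Lambda s$. We claim that an unbalanced iterate satisfies
$$
\max(w_1',w_2')\le\Lambda s'. \tag{16}
$$
First, $W_1\le m/(1-Ks/m)\le m+2Ks$, so $w_1'\le3Ks\le6Ks'$. Next, if $K=2$ or $w_3\le s/(2K)$, then $|W_2|\le2s^2/(m-s)\le s$, so $w_2'\le3s\le6s'$.

In the remaining case, $w_3>s/(2K)\ge2S$. With $f(x)=x^3\prod_l(1-\rho_l/x)\big/\prod_{l>3}(1-w_l/x)$, we obtain
$$
\frac{|W_2|}{W_3}=\frac{f(s)}{f(w_3)}\cdot\frac{m-w_3}{m-s}\le 2(2K)^3\cdot2=32K^3.
$$
We may assume that $w_2'>s'$, which forces $w_3'\le s'$. By (13), $W_3\le w_3+2w_3'\le4s'$. Therefore $w_2'\le s+h+128K^3s'\le\Lambda s'$. This proves (16).

*Three consecutive steps.* Let $s_j$ be the value of $s$ at iteration $j$, and suppose that $s_j\ge14\Lambda S$. By (14), each step lowers $s$ by at most $2S$. If one of the iterates $j,j+1,j+2$ is not unbalanced, then (14) gives
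$$
s_{j+3}\ge(1+1/\Lambda)(s_j-6S). \tag{17}
$$

Suppose that all three are unbalanced. By (16), the largest value at iteration $j+1$ is not the image of either of the two largest values at iteration $j$. Hence $K\ge3$, and by (14) the second and third largest values at iteration $j+1$ are at least $s_j-2S$. By (15), the largest value at iteration $j+1$ is mapped to at least $2s_j-6S$. By (16), this image is not the largest value at iteration $j+2$. Thus $s_{j+2}\ge2s_j-6S$ and $s_{j+3}\ge2s_j-8S$, so (17) holds again.

Since $s_j\ge14\Lambda S$, (17) yields $s_{j+3}\ge(1+1/(2\Lambda))s_j$. The result follows by induction, because $14\Lambda<2000K^3$ and $w(\tau)-h\le\tau\le w(\tau)$. $\square$

**Remark 2.** For $h=0$, a single time constant $m\ge7S$ at an iteration $j\ge1$ already rules out convergence. Indeed, (7) shows that the other time constants sum to at least $m-S$. Hence $W_1\ge m(1-S/m)e^{1-S/m}>2.01m$, and the largest time constant grows by at least one percent at every later step.

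**Theorem 3.** *Fix $h\ge0$, $0<a<b$, and a bounded probability density on $[a,b]$. There are constants $c,c_0>0$, depending only on these, with the following property.*

*Let $K\ge2$, let the system be any sum of $K$ first-order lags with time constants in $[a,b]$, and let the data be noise-free. Draw the $K$ initial time constants independently from the given density. Then, with probability at least*
$$
1-c_0\exp\big(-cK/\log^2K\big),
$$
*the additive iteration either breaks down or has two time constants that tend to infinity at least geometrically.*

*Proof.* All constants below depend only on $h,a,b$ and the density. The initial $w_i$ are independent, with a common law $\mu$ that has a bounded density on $I=[w(a),w(b)]$.

*Step 1: avoiding Lemma 1 requires polynomially bounded corrections.* By (11), $\sum_iW_i=\sum_iw_i-S=O(K)$. The second largest $|W_i|$ is therefore at least $(\max_i|W_i|-O(K))/K$. Moreover, $\tau_i/w_i\ge a/(a+h)$ and $S=O(K)$. Hence, for a suitable $c_1$, two of the $|\tau_i^+|$ exceed $2000K^3S$ unless the event
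$$
\mathcal E=\{\max_i|W_i|\le c_1K^5\}
$$
occurs. It remains to bound $\Pr(\mathcal E)$. An affine change of the variable $z$ in (11) multiplies all $W_i$ by a constant, so we may assume that $I=[-2,2]$.

*Step 2: such corrections force a small discrepancy.* We use a conjugate function, in the spirit of Ganelius's treatment of the Erdős–Turán inequality [13]. Put
$$
\Gamma(t)=\#\{i:w_i\le t\}-\#\{i:\rho_i\le t\},\qquad
g(\xi)=\sum_i\log\frac{1-\rho_i\xi+\xi^2}{1-w_i\xi+\xi^2},\quad g(0)=0.
$$
For $x=2\cos\alpha$ we have $1-x\xi+\xi^2=(1-\xi e^{\mathrm i\alpha})(1-\xi e^{-\mathrm i\alpha})$. Thus $g$ belongs to the Hardy space $H^2$ of the unit disc. At $\xi=e^{\mathrm i\theta}$, with $0<\theta<\pi$ and $t=2\cos\theta$, the argument of this quadratic is $\theta-\pi\mathbf 1_{x>t}$. Together with (11), this gives, almost everywhere on the circle,
$$
|\operatorname{Im}g|=\pi|\Gamma(t)|,\qquad \operatorname{Re}g=\log\Big|1+\sum_i\frac{W_i}{t-w_i}\Big|.
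$$

Let $\langle\cdot\rangle$ denote the mean over the circle. Since $\langle\operatorname{Re}g\rangle=0$, Jensen's inequality shows that on $\mathcal E$
$$
\langle|\operatorname{Re}g|\rangle=2\langle\max(\operatorname{Re}g,0)\rangle
\le8\log\Big(1+\sum_i|W_i|^{1/4}\big\langle|t-w_i|^{-1/4}\big\rangle\Big)=O(\log K).
$$
Here $\langle|t-x|^{-1/4}\rangle$ is bounded uniformly in $x\in I$, by the factorization above and the Cauchy–Schwarz inequality.

Kolmogorov's weak-type inequality [14, Ch. III] states that, for $g\in H^2$ with $g(0)=0$, the set $\{|\operatorname{Im}g|>\lambda\}$ has measure at most an absolute constant times $\langle|\operatorname{Re}g|\rangle/\lambda$. Since $|dt|\le2|d\theta|$ and $\mu$ has a bounded density, there is $L=c_2\log K$ such that
$$
\mu\{t:|\Gamma(t)|>L\}\le1/4\qquad\text{on }\mathcal E.
$$

*Step 3: a small discrepancy is unlikely.* Let $t(x)$ be the quantile function of $\mu$. Then $\nu(x)=\#\{i:w_i\le t(x)\}$ is the counting function of $K$ independent uniform points in $(0,1)$. Call $x$ *good* if $|\Gamma(t(x))|\le L$. This means that $\nu(x)$ is within $L$ of a deterministic number.

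Put $\ell=\lfloor K/(256(4L+1)^2)\rfloor$. We may assume $\ell\ge2$, since small $K$ can be absorbed in $c_0$. Take a grid of $\ell$ points with spacing $1/\ell$ and an independent uniform offset. On $\mathcal E$, Markov's inequality shows that at least half of the grid points are good with conditional probability at least $1/2$.

Now fix the offset and a set of at least $\ell/2$ grid points. If they are all good, each increment of $\nu$ between consecutive points of the set lies in a prescribed set of at most $4L+1$ integers.

Replace the sample by a Poisson process of intensity $K$. This costs a factor of at most $3\sqrt K$, since the process has exactly $K$ points with probability at least $1/(3\sqrt K)$. The increments become independent Poisson variables with means at least $K/\ell$, whose atoms have mass at most $\sqrt{\ell/K}$. Each constraint therefore holds with probability at most $1/16$. Summing over the at most $2^\ell$ sets gives
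$$
\Pr(\mathcal E)\le2\cdot2^\ell\cdot3\sqrt K\cdot16^{1-\ell/2}=96\sqrt K\,2^{-\ell}.
$$
Since $\ell$ is of order $K/\log^2K$, the theorem follows. $\square$

The bound is uniform over the systems. It applies even if the true time constants were drawn, independently of the initial ones, from the same density.

**Remark 3.** For $h=0$, the exponent is optimal up to logarithmic factors. Take the uniform density and $\tau_i^*=a+(i-\frac12)d$, where $d=(b-a)/K$. Put $H=1+\log K$ and $e_i=\tau_i-\tau_i^*$. The classical local argument for the Weierstrass method starts from
$$
e_i^+=e_i\Big(1-\prod_{l\ne i}\Big(1+\frac{e_l}{\tau_i-\tau_l}\Big)\Big).
$$
If all $|e_i|\le d/(20H)$, then $\sum_{l\ne i}|e_l|/|\tau_i-\tau_l|\le1/9$, so every error is at least halved at each step. Up to relabelling, this initial condition has probability $K!\,(10HK)^{-K}\ge(10eH)^{-K}$. Hence the probability of convergence is $\exp(-K^{1+o(1)})$ in this example.

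## 5 Attracting Cycles of Stable Models

One might hope to restore global convergence by treating unstable poles differently. We now show that no such change suffices when two submodels have order at least two.

**Assumption 1.** The experiment is in open loop and $y=[G^*]u+v$. As $N\to\infty$, the sample autocovariances of $u$ converge to those of a signal that is persistently exciting of order $2n$. The sample cross-covariances of $u$ and $v$ tend to zero at every lag, and $\|v\|^2/N$ stays bounded.

**Theorem 4.** *Suppose that $n_1,n_2\ge2$. There are $h_0>0$, a nonempty open set of stable systems, and a nonempty open set of initial models with the following property.*

*For each such system, each $0<h<h_0$, and all data satisfying Assumption 1, once $N$ is sufficiently large the additive iteration from these initial models never breaks down and never produces an unstable pole. Its denominators converge to a cycle of period four. If $K=2$ and $n_1=n_2=2$, the systems can be taken to have two pairs of nonreal poles.*

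*Proof. Step 1: a cycle for two quadratic factors.* Put $\kappa=\sqrt{55/12}$ and
$$
\begin{aligned}
U_0&=z^2-5\kappa^2-\tfrac{29}4,&V_0&=2z+7\kappa,\\
U_1&=z^2-5\kappa^2+\tfrac{29}4,&V_1&=3z-4\kappa.
\end{aligned}
$$
Each pair $U_k,V_k$ is coprime, and
$$
U_1^2-U_0^2=29z^2-145\kappa^2=V_1^2+4V_0V_1-V_0^2.
$$
By this identity, the left side of (8) is the same for the steps $(U_0,V_0)\to(U_1,V_1)$ and $(U_1,V_1)\to(U_0,-V_0)$. Its value is
$$
P=\Big(z^2-\frac{275}{12}\Big)^2+\frac{13}2z^2+2\kappa z-\frac{419}{48}.
$$
Considering $|z|\le2$ and $|z|>2$ separately shows that $P>0$ on $\mathbb R$. It is not a square, since it has a linear term and no cubic term. Thus $P$ has two distinct pairs of nonreal zeros.

The map $\mathcal N_P$ commutes with the swap $V\mapsto-V$, so it has the cycle
$$
(U_0,V_0)\to(U_1,V_1)\to(U_0,-V_0)\to(U_1,-V_1)\to(U_0,V_0).
$$

*Step 2: the cycle is attracting.* By (7), $U^+$ never has a linear term. This accounts for a zero multiplier and leaves the perturbations $\dot U=\xi_1$, $\dot V=\xi_2z+\kappa\xi_3$. Differentiating (8) gives
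$$
U\dot U^+-V\dot V^+=(V^+-V)\dot V-(U^+-U)\dot U.
$$
Comparing coefficients, the first step and the second step followed by the swap have the Jacobians
$$
J_0=\frac1{43}\begin{bmatrix}-24&385&-110\\-12&171&-55\\42&-362&171\end{bmatrix},\qquad
J_1=\frac1{28}\begin{bmatrix}-54&220&165\\18&-120&-55\\24&-188&-120\end{bmatrix}.
$$
The Jacobian of $\mathcal N_P^4$ is $(J_1J_0)^2$, and
$$
\chi(\lambda):=1204\det(\lambda I-J_1J_0)=1204\lambda^3+914\lambda^2-695\lambda-900.
$$
We have $\chi(1)=523>0$, $\chi(-1)=-495<0$, and
$$
1204^2-900^2=639616>14180=|1204\cdot695-900\cdot914|.
$$
These are Jury's conditions for all the zeros of $\chi$ to lie in the open unit disc.

*Step 3: arbitrary orders.* We add distant zeros, as [8, Lemma 3.7] does for linear factors. Distribute $R,2R,\dots,(n-4)R$ as the zeros of monic polynomials $E_i$ of degrees $n_1-2,n_2-2,n_3,\dots,n_K$. Replace $P$ by $P\prod_iE_i$. Multiply $F_1$ and $F_2$ by $E_1$ and $E_2$, and put $F_i=E_i$ for $i\ge3$.

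By (6), the set on which each $E_i$ divides $F_i$ is invariant and carries the previous dynamics. The values $F_i(\rho)$ at the zeros $\rho$ of $E_i$ are transverse coordinates, and (6) gives
$$
F_i^+(\rho)=-F_i(\rho)\sum_{l\ne i}\Big(\frac{F_l^+(\rho)}{F_l(\rho)}-1\Big).
$$
On the cycle, the sum is $O(1/R)$. The Jacobian is block triangular, so the enlarged cycle is attracting for large $R$.

Equation (6) also commutes with translations of $z$. Translate all zeros to the right by a large $T$, and define $A^*$ by $P(z)=z^nA^*(-1/z)$. The system and all models near the cycle are then stable. Their poles satisfy $|\lambda-\lambda^*|/|\operatorname{Re}\lambda|=O(1/T)$.

*Step 4: sampling and noise.* For $|q|=1$,
$$
\Big|\frac{q-e^{\lambda^*h}}{q-e^{\lambda h}}-1\Big|\le\frac{|e^{\lambda h}-e^{\lambda^*h}|}{1-|e^{\lambda h}|}\longrightarrow\frac{|\lambda-\lambda^*|}{|\operatorname{Re}\lambda|}\qquad(h\to0).
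$$
Hence, for fixed large $T$ and all small $h$, we have $\operatorname{Re}(A_{\rm d}^*/A_{\rm d})>0$ on the unit circle. This holds uniformly for models near the cycle and denominators near $A^*$.

Divide the equations (4) by $N$. Their coefficients are sums of bounded sample covariances, weighted by impulse responses. These responses and their parameter derivatives decay exponentially, uniformly near the cycle. By Assumption 1 and dominated convergence, the coefficients converge in $C^1$ to limits that do not involve $v$.

The limiting system is nonsingular, by the positive realness argument of [4]. Indeed, let $(a,b)$ solve its homogeneous version, so that $a(0)=0$, and write
$$
[a/A][G^*]-[b/A]=\frac{Q}{A_{\rm d}A_{\rm d}^*},\qquad\deg Q<2n.
$$
Testing against the instrument $(Q/A_{\rm d}^2)u$ gives
$$
\int\Big|\frac{Q}{A_{\rm d}A_{\rm d}^*}\Big|^2\operatorname{Re}\frac{A_{\rm d}^*}{A_{\rm d}}\,d\Phi_u=0,
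$$
where $\Phi_u$ is the spectral measure of the input. Persistency of excitation forces $Q=0$. Since $[G^*]$ has degree $n$, the function $[a/A]$ is then a constant multiple of $A_{\rm d}^*/A_{\rm d}$. It vanishes at $q=1$, so $a=0$ and $b=0$.

The limiting solution is therefore (9). By Theorem 1 and Statement 2 of Corollary 1, the denominator map is arbitrarily $C^1$-close to $\mathcal N_P$ near the cycle, provided that the system denominator is close to $A^*$, $h$ is small, and then $N$ is large.

In a suitable norm, $\mathcal N_P^4$ maps a small closed ball around a point of the cycle into its interior as a contraction. The ball and its first three images are disjoint and consist of admissible models. These properties persist under small $C^1$ perturbations, which completes the proof. $\square$

**Remark 4.** Steps 1–3 also show that Newton's factorization into real quadratic factors [7] has attracting cycles for an open set of real polynomials in every even degree $n\ge4$.

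## 6 Conclusions

For submodels with unconstrained strictly proper numerators, the additive instrumental variable method is SRIVC combined with a single Newton factorization step per iteration. That step changes its global behavior. With pole reflection, every such structure with $K\ge2$ has an open set of divergent initial models for almost every open-loop output record. For many first-order lags and noise-free data, independent random initialization on a fixed interval succeeds only with nearly exponentially small probability. When two submodels have order at least two, the iteration can also cycle among stable models, whichever stabilization rule is used.

These findings do not contradict the consistency theorem of [1]. They show that its convergence hypothesis is a substantial requirement on the initial model. Whether failure is also typical for many resonant modes, and what happens under relative degree constraints, remain open.

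## References

[1] R. A. González, K. Classens, C. R. Rojas, J. S. Welsh, and T. Oomen. Identification of additive continuous-time systems in open and closed loop. *Automatica*, 2025. arXiv:2401.01263.

[2] M. van der Hulst et al. Frequency domain identification for multivariable motion control systems: Applied to a prototype wafer stage. arXiv:2503.02869, 2025.

[3] P. C. Young and A. J. Jakeman. Refined instrumental variable methods of recursive time-series analysis. Part III. Extensions. *International Journal of Control*, 31, 1980.

[4] T. Söderström and P. Stoica. *Instrumental Variable Methods for System Identification*. Springer, 1983.

[5] S. Pan, R. A. González, J. S. Welsh, and C. R. Rojas. Consistency analysis of the simplified refined instrumental variable method for continuous-time systems. *Automatica*, 113, 2020. arXiv:1910.00166.

[6] K. Samelson. *Faktorisierung von Polynomen durch funktionale Iteration*. Abhandlungen der Bayerischen Akademie der Wissenschaften, Neue Folge 95, 1959.

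[7] J. Dvorčuk. Factorization of a polynomial into quadratic factors by Newton method. *Aplikace matematiky*, 14:54–80, 1969.

[8] B. Reinke, D. Schleicher, and M. Stoll. The Weierstrass root finder is not generally convergent. arXiv:2004.04777, 2020.

[9] B. Reinke. Diverging orbits for the Ehrlich–Aberth and the Weierstrass root finders. arXiv:2011.01660, 2020.

[10] T. Grabbel, N. Srkalovic, and D. Schleicher. The Ehrlich–Aberth root finder is not generally convergent. arXiv:2611.02143, 2026.

[11] T. Chen and B. A. Francis. *Optimal Sampled-Data Control Systems*. Springer, 1995.

[12] R. A. González, C. R. Rojas, S. Pan, and J. S. Welsh. On the relation between discrete and continuous-time refined instrumental variable methods. *IEEE Control Systems Letters*, 7, 2023.

[13] T. Ganelius. Sequences of analytic functions and their zeros. *Arkiv för Matematik*, 3:1–50, 1954.

[14] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

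## Appendix: Technical Lemma

We write $\operatorname{Res}$ for the resultant of two monic polynomials, which equals $1$ if one of them is constant.

**Lemma 2.** *Let $\bar C_1,\dots,\bar C_K$ be real monic polynomials of the degrees in (12), with zeros in the open right half-plane. Assume that they are pairwise coprime, except possibly for the pair $\bar C_1,\bar C_2$.*

*Suppose that a real monic polynomial $P$ of degree $n$ is assigned to each model (12) with $(1/x_1,1/x_2,C)$ near $(0,0,\bar C)$. Suppose also that $P$ has a limit $\bar P$ at this point, and that*
$$
\gamma:=\operatorname{tr}\bar P-\sum_i\operatorname{tr}\bar C_i\ne0.
$$
*Given $M,r>0$, there are $X,r'>0$ with the following property. If the initial model satisfies $\|C-\bar C\|<r'$ and*
$$
x:=\min(x_1,x_2)>X,\qquad0<|x_1-x_2|<M,\qquad|\operatorname{Res}(C_1,C_2)|>x^{-5/4}, \tag{A.1}
$$
*then all iterates of $\mathcal N_P$ followed by reflection have the form (12) with pairwise coprime factors. Moreover, $\|C^j-\bar C\|<r$ and $x^j\ge\max(X,2^{2^j})$ for all $j$.*

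*Proof.* We may enlarge $M$ so that $M\ge\max(1,2|\gamma|)$. Decrease $r$ and take $X\ge4M$ large, so that the following hold whenever $\|C-\bar C\|\le r$ and $x>X$:

- the zeros of the $C_i$ lie in the open right half-plane and have modulus less than $X$;
- all resultants $\operatorname{Res}(C_i,C_l)$ with $i\neq l$ and $\{i,l\}\ne\{1,2\}$ are bounded away from zero;
- $P$ is defined and bounded, and $|\operatorname{tr}P-\sum_i\operatorname{tr}C_i-\gamma|<|\gamma|/4$.

The $O$-terms below are uniform on this set. Consider one step from a model in it that satisfies (A.1). Its factors are pairwise coprime, and
$$
\frac PF=1+\frac{W_1}{z-x_1}+\frac{W_2}{z-x_2}+\sum_i\frac{R_i}{C_i},\qquad\deg R_i<\deg C_i.
$$
Taking residues gives
$$
W_1=\frac{x^2(1+O(1/x))}{x_1-x_2},\qquad W_2=\frac{x^2(1+O(1/x))}{x_2-x_1}.
$$
For large $X$, the numbers $\eta_i=x_i-W_i$, $i=1,2$, thus have opposite signs and modulus at least $3x^2/(4M)$.

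The polynomial $R_i$ solves
$$
R_i\,(z-x_1)(z-x_2)\prod_{l\ne i}C_l\equiv P\pmod{C_i}.
$$
Modulo $C_i$, multiplication by $(z-x_1)(z-x_2)$ is the operator $x_1x_2(I+O(1/x))$. Multiplication by $C_l$ is a bounded operator with determinant $\pm\operatorname{Res}(C_i,C_l)$. Hence $R_i=O(x^{-2})$ for $i\ge3$, and $R_1,R_2=O(x^{-3/4})$.

By (6), $F_i^+=C_i+R_i=:C_i^+$ for $i\ge3$. For $i=1,2$,
$$
F_i^+=(z-\eta_i)C_i+(z-x_i)R_i,\qquad\text{so}\qquad-\frac{F_i^+}{\eta_i}=\Big(1-\frac z{\eta_i}\Big)C_i+O(x^{-7/4}).
$$
Consider the map $(\alpha,Q)\mapsto(1-\alpha z)Q$, for real $\alpha$ and real $Q$ of degree at most $n_i-1$. Its derivative at $(0,\bar C_i)$ is invertible. The inverse function theorem, followed by normalization of the leading coefficient, gives a real factorization
$$
F_i^+=(z-x_i^+)C_i^+,\qquad C_i^+=C_i+O(x^{-7/4}).
$$
Comparing the coefficients of $z^{n_i-1}$ shows that $x_i^+=\eta_i+O(1)$. Therefore $x_1^+$ and $x_2^+$ have opposite signs, and
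$$
x':=\min(|x_1^+|,|x_2^+|)\ge x^2/(2M)\ge2x.
$$

As long as $\|C^+-\bar C\|\le r$, reflection changes only the sign of the negative $x_i^+$. By (7), the new difference is
$$
\big||x_1^+|-|x_2^+|\big|=|x_1^++x_2^+|=\Big|\operatorname{tr}P-\sum_i\operatorname{tr}C_i^+\Big|\in\Big(\frac{|\gamma|}2,\frac{3|\gamma|}2\Big).
$$
Furthermore,
$$
|\operatorname{Res}(C_1^+,C_2^+)|\ge x^{-5/4}-O(x^{-7/4})>(x')^{-5/4}.
$$
Thus (A.1) holds at the next iterate.

Since $x$ at least doubles at each step, the total displacement of $C$ is $O(X^{-7/4})$. This is less than $r/2$ for large $X$, so the induction continues indefinitely with $r'=r/2$. Finally, $x^j/(2M)\ge(x^0/(2M))^{2^j}\ge2^{2^j}$. $\square$
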